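# Dynamic Assortment Planning Under General Nested Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers assortments to $T$ customers, who choose according to an unknown nested logit model with $M$ nests of $N$ products. Chen, Shi, Wang and Zhou obtained regret $\tilde O(\sqrt{MNT})$, up to lower-order terms, under two restrictions: a customer who enters a nest always buys, and no dissimilarity parameter exceeds one. They observed that without the first restriction their estimates are biased and the regret may be linear. We remove both restrictions, and we allow arbitrary constraints on the set offered in each nest. Suppose that $M_0$ nests may have their own no-purchase option, and that the seller cannot see where a lost customer left. Our policy has regret $\tilde O(\sqrt{MNT}+M_0\sqrt T)$, plus a term that is polylogarithmic in $T$. We prove that both leading terms are necessary. In particular, the minimax regret of the general unconstrained model is $\tilde\Theta(\sqrt{M(M+N)T})$ over long horizons.

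## 1. Introduction

Retailers and advertising platforms must often decide what to display before they know what customers like. In dynamic assortment planning, the seller offers a set of products to each arriving customer and learns a choice model from the sales. Performance is measured by regret, the revenue lost relative to a seller who knows the model.

In the nested logit model, a customer first selects a category, called a nest, and then chooses within it. The general formulation of Davis, Gallego and Topaloglu (2014) lets a customer enter a nest and leave without buying. We call this an *exit*. It also allows dissimilarity parameters above one, so that products in a nest can raise each other's demand.

Chen, Shi, Wang and Zhou (2021), henceforth CSWZ, studied learning in this model without exits and with dissimilarity parameters at most one. For preference weights bounded by $C_V$, their main theorem gives regret
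$$O\big(\sqrt{MNT\log(MNT)}+MN^2C_V\log^2(MNT)\big).$$
They also give a lower bound $\Omega(\sqrt{MT})$. Their policy relies on two facts. Each nest has only $N+1$ candidate sets, namely the revenue-ordered ones. In addition, no-purchase outcomes have a constant weight, against which sales can be measured. Both facts fail in the general model.

Our main contribution extends the CSWZ theorem to the general model, with arbitrary constraints inside each nest. If $M_0$ nests may have exits, the leading term of our regret bound is $\tilde O(\sqrt{MNT}+M_0\sqrt T)$ (Theorem 1). No positive lower bound on the weights or dissimilarity parameters is needed. The CSWZ rate therefore persists as long as $M_0\le\sqrt{MN}$.

Our second contribution is a matching lower bound (Theorem 2). Unobserved exits raise the dependence on the number of nests from $\sqrt M$ to $M$.

The policy has four main ingredients.

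1. **Sales as a clock.** We hold some nests fixed and measure demand in the others against the sales of the fixed nests. Exits do not bias this measurement.
2. **Uniform estimation within a nest.** We learn all sets in an arbitrary family while offering only members of that family. The leading sample cost is linear in $N$, although the family may have $2^N$ members.
3. **Interpolation of exits.** A nest's exit weight is a piecewise analytic function of its sales weight. Polylogarithmically many measurements determine it, and all nests can be measured together. This is why the term $M_0\sqrt T$ carries no power of $N$.
4. **Removal of dominant sets.** A nest that makes most of the sales has no useful clock. We test its most attractive sets directly. A potential function shows that this is needed only logarithmically often.

The result is statistical. The policy enumerates subsets within each nest and does not run in polynomial time. The static problem is already NP-hard (Davis et al. 2014). In the special case treated by CSWZ, their bound has smaller logarithmic factors and a smaller additive term than ours.

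### 1.1 Related works

Davis et al. (2014) study static optimization under the general model, and Gallego and Topaloglu (2014) study constraints within nests. We use their separation of the objective across nests.

For the multinomial logit model, Agrawal et al. (2019) obtain near-optimal regret by repeating an assortment until a no-purchase occurs. Our clock adapts their epochs. Chen and Wang (2018) prove the matching lower bound under a capacity constraint. Chen, Wang and Zhou (2021) treat the unconstrained case by shrinking an interval around the optimal revenue, as our outer loop does. CSWZ is the closest work. We know of no earlier regret bound for nested logit models with unobserved exits.

We borrow several other tools:

- the link between comparison errors and effective resistance (Hendrickx et al. 2019);
- determinant doubling (Abbasi-Yadkori et al. 2011);
- simultaneous random perturbations (Spall 1992);
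- phased elimination and hypercube lower bounds (see Lattimore and Szepesvári 2020).

### 1.2 Notation and organization

Constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the bound $\bar\gamma$ introduced below. The policy may use their values. Let $L=\log(8MNTU)$, with $U$ defined in Section 2.1. The notation $\tilde O$ hides a fixed power of $L$.

"With high probability" (w.h.p.) means with failure probability at most $\exp(-CL)$, for a constant $C$ of our choice. All sample sizes, inverse accuracies and numbers of concentration events below are $\exp(O(L))$. Hence all these events hold together with probability at least $1-1/T$.

Section 2 gives the model, Section 3 the policy and its regret, and Section 4 the lower bound. Section 5 concludes. The lemmas are proved after the references.

## 2. Model specifications and reduction to single nests

### 2.1 The general nested logit model

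Product $j\in[N]$ of nest $i\in[M]$ has a known revenue $r_{ij}$ and an unknown weight $v_{ij}>0$. Nest $i$ has an unknown exit parameter $v_{i0}\ge0$ and an unknown dissimilarity parameter $\gamma_i\in(0,\bar\gamma]$, where $\bar\gamma\ge1$ is a fixed constant. The seller knows a set $\mathcal M_0$ of $M_0$ nests outside which $v_{i0}=0$.

The set offered in nest $i$ must belong to a known nonempty family $\mathcal F_i\subseteq2^{[N]}$. For such a set $S$, put $V=V_i(S)=\sum_{j\in S}v_{ij}$ and $X=v_{i0}+V$. Define
$$u_i(S)=X^{\gamma_i},\qquad a_i(S)=VX^{\gamma_i-1},\qquad h_i(S)=v_{i0}X^{\gamma_i-1},\qquad \phi_i(S)=\frac1V\sum_{j\in S}r_{ij}v_{ij},$$
where undefined expressions are zero. The total weight $u_i$ is the sum of the *sales weight* $a_i$ and the *exit weight* $h_i$.

Given $\mathbf S=(S_1,\dots,S_M)$, let $Z(\mathbf S)=1+\sum_iu_i(S_i)$. A customer enters nest $i$ with probability $u_i(S_i)/Z(\mathbf S)$, and then buys $j\in S_i$ with probability $v_{ij}/X$. The seller observes the product bought, or only that nothing was bought. The expected revenue and the regret are
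$$R(\mathbf S)=\frac{\sum_ia_i(S_i)\phi_i(S_i)}{Z(\mathbf S)},\qquad \mathrm{Regret}=\mathbb E\sum_{t=1}^T\big(R^*-R(\mathbf S^{(t)})\big),$$
where $R^*$ is the maximum of $R$ over $\prod_i\mathcal F_i$. We keep the boundedness assumptions of CSWZ.

- **(A1)** $0\le r_{ij}\le1$.
- **(A2)** $v_{ij}\le C_V$ for $0\le j\le N$, where $C_V\ge1$ is known.

Then $u_i\le U:=((N+1)C_V)^{\bar\gamma}$. Throughout, we write
$$d=MN+M_0^2,\qquad K=N^{3+\bar\gamma},\qquad P=MK(M+U).$$

### 2.2 Queries to one nest

We query a set $S$ in nest $i$ in two ways.

- A **solo query** fixes the sets in all other nests and lasts one period. The answer is the product of nest $i$ that was bought, or $0$ if there was none.
- A **clocked query** fixes the sets outside a group $I\ni i$, with total sales weight $\rho=\sum_{l\notin I}a_l>0$. The assortment is repeated until a product outside $I$ is bought. These periods form an *epoch*. The answer is the first product of nest $i$ bought in the epoch, or $0$.

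Drop the index $i$. In both cases, answer $j\in S$ has probability $w_j(S)=q(V)v_j/V$, and answer $0$ has probability $w_0(S)=1-q(V)$. The odds of a nonzero answer are
$$o=\frac q{1-q}=\frac a{b+\sigma h}.$$
Here $(b,\sigma)=(1+\sum_{l\ne i}u_l,\,1)$ for solo queries and $(b,\sigma)=(\rho,0)$ for clocked queries. The law of a clocked answer does not depend on the other sets in $I$. Every nest in $I$ can therefore make its own query in the same epoch.

Write $\operatorname{el}f=d\log f/d\log V$ and $\psi=b/(b+u)$. We abbreviate $q(V(S))$ to $q(S)$.

**Lemma 1.** *As functions of $V>0$:*

*(a) $a$, $u$ and $o$ are increasing, and $u'\le\bar\gamma a'$. Both $\operatorname{el}a$ and $\operatorname{el}o$ lie between $\gamma$ and $1$, and $\operatorname{el}a\le\bar\gamma\operatorname{el}o$.*

*(b) $q(\exp z)$ and $\psi(\exp z)$ are analytic and bounded by $1$ on $|\operatorname{Im}z|\le1/\bar\gamma$.*

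*(c) For solo queries, $|V\psi'(V)|\le\bar\gamma q(V)$ and $0\le\psi(0)-\psi(V)\le\bar\gamma q(V)$.*

By (a), changing $V$ by a bounded factor changes $q$, $1-q$ and $q/V$ by bounded factors.

### 2.3 Revenue targets and boxes

For a target $\lambda$, put $g_i=a_i\phi_i-\lambda u_i$. Then
$$G(\mathbf S):=Z(\mathbf S)\big(R(\mathbf S)-\lambda\big)=\sum_ig_i(S_i)-\lambda. \tag{1}$$
Let $\mathbf S^\lambda$ maximize each $g_i$ over $\mathcal F_i$. If $\lambda\le R^*$, then $G(\mathbf S^\lambda)\ge0$.

A *box* is a product $\mathcal A=\prod_i\mathcal A_i$ of nonempty families $\mathcal A_i\subseteq\mathcal F_i$. Let $\bar S_i$ maximize $V_i$ over $\mathcal A_i$, and define
$$A=\sum_ia_i(\bar S_i),\qquad \bar Z=1+\sum_iu_i(\bar S_i),\qquad H=1+\sum_{i:\gamma_i\le1}h_i(\bar S_i),\qquad \Phi=A/H.$$
Since $h_i$ is nonincreasing in $V$ when $\gamma_i\le1$, shrinking a box cannot decrease $H$ or increase $\Phi$.

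Lemma 1(a) gives $\bar Z\le Z(\mathbf S)+\bar\gamma A$ for every $\mathbf S\in\mathcal A$. Consequently,
$$\sum_ia_i(S_i)\gtrsim A\quad\Longrightarrow\quad Z(\mathbf S)\asymp\bar Z. \tag{2}$$
If $\lambda\le R^*$ and $\mathbf S^\lambda\in\mathcal A$, then $\lambda Z(\mathbf S^\lambda)\le A$, and hence
$$\lambda\bar Z\le(1+\bar\gamma)A. \tag{3}$$

## 3. An elimination-based dynamic assortment policy

The core of the policy receives a target $\lambda$ and a tolerance $\epsilon$. If $\lambda\le R^*$, it shrinks a box until it finds an assortment with revenue at least $\lambda-\epsilon$. An outer loop chooses the targets.

### 3.1 Estimation within a nest

Fix one nest and a family $\mathcal F$ of its subsets. All queries below are to members of $\mathcal F$. In Lemmas 2 and 3, the parameters $(b,\sigma)$ stay fixed and $b$ is unknown.

**Lemma 2 (coarse estimates).** *Let $0<\eta\le c/N$. With $\tilde O(K/(N\eta))$ queries, one can w.h.p. compute numbers $\tilde w_j(S)\ge0$ such that*
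$$\tilde w_j(S)+\eta\asymp w_j(S)+\eta\qquad\text{for all }S\in\mathcal F,\ j\in S\cup\{0\}.$$

**Lemma 3 (fine estimates).** *Let $n\ge1$ and $\bar q=\max_{\mathcal F}q$. With $\tilde O(n)$ queries, one can w.h.p. estimate $q$ and $q\phi$ uniformly on $\mathcal F$, with a computable error bound*
$$\tilde O\big(\sqrt{N\bar q/n}+K/n\big).$$
*With solo queries, one can also estimate the total revenue $R$ uniformly on $\mathcal F$ within $\tilde O(\sqrt{N/n}+K/n)$.*

**Lemma 4 (exits).** *Suppose that $a\lesssim1$ on $\mathcal F$ and that $a$ is known there within $e$. Suppose that an oracle returns $u(S)+c_*$ within $e$, where $c_*$ is an unknown constant. Then $\tilde O(1)$ adaptive oracle calls determine $u+c_*$ on all of $\mathcal F$ within $\tilde O(e)$.*

### 3.2 Searching for a target revenue

In the next two lemmas, $0<\lambda\le R^*$, the box $\mathcal A$ contains $\mathbf S^\lambda$, and $A,\bar Z,\Phi$ refer to $\mathcal A$.

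**Lemma 5 (survey).** *In $\tilde O(P/\lambda)$ periods, one can w.h.p. find a number $\pi\asymp A/\bar Z$ and one of the following.*

- *Balanced case: an assortment $\mathbf S^0\in\mathcal A$ and a partition $I_1,I_2$ of the nests, with $\sum_{i\in I_k}a_i(S_i^0)\gtrsim A$ for $k=1,2$.*
- *Dominant case: a nest $D$ and a nonempty family $\mathcal B\subseteq\mathcal A_D$ on which $a_D\gtrsim A$. Deleting $\mathcal B$ either empties $\mathcal A_D$ or multiplies $\Phi$ by at most $1-c$.*

**Lemma 6 (pruning).** *Let $0<\delta\le\lambda$, and let $\pi\asymp A/\bar Z$ be known. Take a group $I$ and nonempty families $\mathcal A_i'\subseteq\mathcal A_i$ for $i\in I$. Outside $I$, fix sets from $\mathcal A$ with total sales weight $\rho\gtrsim A$. By offering only these sets for $\tilde O(d/\delta^2+MK/\delta)$ periods, one can w.h.p. obtain:*

*(a) subfamilies $\mathcal A_i''\subseteq\mathcal A_i'$ that retain every maximizer of $g_i$ and satisfy*
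$$\sum_{i\in I}\Big(\max_{\mathcal A_i'}g_i-\min_{\mathcal A_i''}g_i\Big)\le\delta\bar Z;$$

*(b) estimates $\hat a_i$ with $\sum_{i\in I}\max_{\mathcal A_i'}|\hat a_i-a_i/\rho|\le\delta\bar Z/\rho$.*

We call this *pruning $I$ at accuracy $\delta$*, and we call the fixed sets the *clock*. Below, $c_1$ is a sufficiently small constant.

**Algorithm 1: Search$(\lambda,\epsilon)$.** Start with $\mathcal A=\prod_i\mathcal F_i$ and $\delta=c_1\lambda$. To *reset* means to restore $\delta=c_1\lambda$ while keeping the current box. Repeat the following.

1. Survey $\mathcal A$ using Lemma 5.
2. In the balanced case:
   - Prune $I_1$ and then $I_2$ at accuracy $\delta$. Each time, use the other group's sets in $\mathbf S^0$ as the clock.
   - Let $\mathbf S^1$ maximize $\sum_i\hat a_i(S_i)$ over the new box.
   - If this maximum is at most $3/8$, reset. Otherwise return $\mathbf S^1$ if $\delta\le c_1\epsilon$, and halve $\delta$ if not.
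3. In the dominant case, do the following for $\delta'=\lambda,\lambda/2,\lambda/4,\dots$:
   - Prune the nests other than $D$ at accuracy $c_1\delta'$, with any member of $\mathcal B$ as the clock.
   - Fix surviving sets $\mathbf S_{-D}$ in these nests. Use Lemma 3 to estimate $R(S,\mathbf S_{-D})$ within $\delta'/4$ for all $S\in\mathcal B$.
   - Delete from $\mathcal B$ and $\mathcal A_D$ every set whose estimate is below $\lambda-\delta'/2$.
   - If $\mathcal B$ is empty, reset and go to Step 1. Otherwise, if $\delta'\le\epsilon$, return $(S,\mathbf S_{-D})$ for any $S\in\mathcal B$.

### 3.3 Regret analysis

**Theorem 1.** *Under (A1) and (A2), for arbitrary families $\mathcal F_i$, there is a policy with*
$$\mathrm{Regret}\le\tilde O\Big(\sqrt{MNT}+M_0\sqrt T+MN^{3+\bar\gamma}(M+U)\Big).$$

Combining this with Theorem 2 below gives the minimax rate.

**Corollary 1.** *Let $M,N\ge2$, let every nest allow exits, and let there be no constraints. For $T\ge P^2/d$, the minimax regret is $\tilde\Theta(\sqrt{M(M+N)T})$.*

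**Remark 1.** Suppose the seller could see the nest in which an exit occurs. An exit would then be a zero-revenue product that every feasible set must contain. Theorem 1 would apply with $M_0=0$. Thus the term $M_0\sqrt T$ is the cost of not seeing where customers leave.

The proof of Theorem 1 rests on the following guarantee.

**Lemma 7.** *If $0<\epsilon\le\lambda\le R^*$, then w.h.p. Search$(\lambda,\epsilon)$ returns an assortment with revenue at least $\lambda-\epsilon$. It uses $\tilde O(d/\epsilon^2+P/\epsilon)$ periods, and over these periods*
$$\sum_t\big(\lambda-R(\mathbf S^{(t)})\big)^+=\tilde O(d/\epsilon+P).$$

*Proof of Theorem 1.* The policy maintains an interval $[\ell,\ell+W]$, initially $[0,1]$, and an incumbent assortment, initially arbitrary. While $W>\sqrt{d/T}$, it runs a test with $\lambda=\ell+W/2$ and $\epsilon=W/8$.

The test calls Search$(\lambda,\epsilon)$ and then offers the returned assortment for $\lceil CL/\epsilon^2\rceil$ periods. It accepts if the average revenue in these last periods is at least $\lambda-3\epsilon/2$.

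Let $n_\epsilon=L^{C}(d/\epsilon^2+P/\epsilon)$ with $C$ large, and let $r_t$ denote realized revenue. The test stops and rejects as soon as one of the following occurs:

- it has used $n_\epsilon$ periods;
- its running sum of $\lambda-r_t$ exceeds $\epsilon n_\epsilon$;
- one of its instructions cannot be carried out.

On acceptance, the returned assortment becomes the incumbent and the interval becomes $[\ell+W/4,\ell+W]$. On rejection, the interval becomes $[\ell,\ell+3W/4]$. After the last test, the policy offers the incumbent.

If $\lambda\le R^*$, the test accepts w.h.p. This follows from Lemma 7 and the Azuma–Hoeffding inequality, because the fluctuation $O(\sqrt{Ln_\epsilon})$ is below $\epsilon n_\epsilon/2$. For any $\lambda$, an accepted assortment w.h.p. has revenue at least $\lambda-2\epsilon=\ell+W/4$. By induction, the interval contains $R^*$ and the incumbent has revenue at least $\ell$.

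During a test, $R^*-\lambda\le4\epsilon$. The stopping rules therefore bound the sum of $R^*-r_t$ over any initial part of the test by $5\epsilon n_\epsilon+1$. There are $O(L)$ tests, each with $\epsilon\ge\frac18\sqrt{d/T}$. Together they cost $\tilde O(\sqrt{dT}+P)$. The final incumbent costs at most $\sqrt{dT}$ in expectation, and the failure event costs $O(1)$. ∎

## 4. A regret lower bound

**Theorem 2.** *Let $M,N\ge2$ and $0\le M_0\le M$. For every policy, the following hold for instances satisfying (A1) and (A2) with $C_V=1$.*

*(a) Without constraints, some instance with all $\gamma_i=1/2$ has*
$$\mathrm{Regret}\gtrsim\min\{T,\ \sqrt{M_0NT}+M_0\sqrt T\}.$$

*(b) If at most one product per nest may be offered, some instance has*
$$\mathrm{Regret}\gtrsim\min\{T,\ \sqrt{MNT}+M_0\sqrt T\}.$$

**Remark 2.** Part (b) shows that the leading terms of Theorem 1 are optimal for every $M_0$, up to logarithms. Its first term uses the standard bandit construction; compare Chen and Wang (2018). Part (a) shows that exits create the same difficulty without any constraint.

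### 4.1 Construction of the hard instances

For part (a), assume $M_0\ge1$. Put $m=\min\{M_0,M-1\}\ge M_0/2$ and $\kappa=1/(100m)$, and let $0<\Delta\le1/2$. We use $m$ *hard nests* from $\mathcal M_0$ and one auxiliary nest, all with $\gamma_i=1/2$. The auxiliary nest has no exit and one product, with revenue $1$ and weight $z^2$.

Unused products receive revenue zero and weights tending to zero. For a fixed policy and horizon, the regret converges to the regret without these products, so we ignore them.

By (1), $R^*$ is the unique $\lambda$ with $\sum_i\max g_i=\lambda$. At this value of $\lambda$,
$$Z(\mathbf S)\big(R^*-R(\mathbf S)\big)=\sum_i\big(\max g_i-g_i(S_i)\big). \tag{4}$$

**Construction I.** Each hard nest has one product, with revenue $1/6$, and a sign $\xi_i\in\{\pm1\}$. Let $\beta_i=2+\xi_i\Delta$ and $y(\beta)=(3+\sqrt{9+4\beta^2})/2$. Set
$$v_{i0}=\kappa^2\beta_i^2,\qquad v_{i1}=3\kappa^2y(\beta_i).$$
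Since $y^2=3y+\beta^2$, we have
$$u_i(\emptyset)=\kappa\beta_i,\qquad u_i(\{1\})=\kappa y(\beta_i),\qquad a_i(\{1\})=3\kappa.$$
In particular, the sales weight does not depend on the sign.

Take $z=0.34$. Then $R^*=1/4$ when $\Delta=0$. Since $0\le y'\le1$, the signs change each $Z(\mathbf S)$ by at most $\Delta/100$, and they leave the numerator of $R$ unchanged. Hence $|R^*-1/4|\le\Delta/400$.

The function $\chi(\beta)=y(\beta)-\beta$ satisfies $\chi(2)=2$. On $[3/2,5/2]$ it satisfies $0\le\chi\le3$ and $\chi'\le-1/8$. Therefore
$$\xi_i\big(g_i(\{1\})-g_i(\emptyset)\big)=\kappa\xi_i\big(\tfrac12-R^*\chi(\beta_i)\big)\ge\kappa\Delta\big(\tfrac1{32}-\tfrac3{400}\big)\ge\frac{\kappa\Delta}{50}.$$
The product should be offered exactly when $\xi_i=1$. Also $Z\le2$.

**Construction II.** Each hard nest has $v_{i0}=\kappa^2$ and $N$ products with revenue $3/16$. One special product $k_i$ has weight $(3-\Delta)\kappa^2$, and the others have weight $3\kappa^2$. With $x=X/\kappa^2$ and $\lambda=1/4$,
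$$g_i=-\frac\kappa{16}f(x),\qquad f(x)=\sqrt x+\frac3{\sqrt x}.$$
The function $f$ increases on $[3,\infty)$. It has $f'\ge1/32$ on $[7/2,4]$, and $f(1)>f(4)$. So $\{k_i\}$ beats every other set by at least $\kappa\Delta/512$.

Taking $z=1/3+f(4-\Delta)/1200<1/2$ gives $R^*=1/4$. When $Z\le16$, we bound the regret using (4). When $Z>16$, we have $R\le3/16+z/Z\le R^*-1/32$.

**Construction III.** This construction is used only for part (b). It has $m=M$ hard nests and no auxiliary nest. Set $\gamma_i=1$, $v_{i0}=0$ and all revenues to $1$. In each nest, a special product $k_i$ has weight $(1+\Delta)/(2M)$, and the others have weight $1/(2M)$. With at most one product per nest, $Z\le2$ and $R=1-1/Z$.

### 4.2 Reduction to counting mistakes

A *mistake* is a pair consisting of a hard nest and a period in which that nest does not receive its optimal set. In all three constructions, the estimates above give
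$$\mathrm{Regret}\gtrsim\frac\Delta m\,\mathbb E[\text{number of mistakes}]. \tag{5}$$
We draw the signs or special products independently and uniformly. It suffices to bound the right side on average.

### 4.3 Information bounds

Suppose two outcome distributions are proportional to weights $\omega_x$ and $\omega_x'$, and $Y(x)=\log(\omega_x'/\omega_x)$ is bounded by a constant. With expectations under the first distribution,
$$\mathrm{KL}=\log\mathbb E\exp Y-\mathbb EY\le\mathbb E[\exp Y-1-Y]\lesssim\mathbb EY^2. \tag{6}$$

In Construction I, flipping one sign changes only the weight of the observed no-purchase outcome. That weight is at least $1$ and changes by at most $2\kappa\Delta$. By (6) and the chain rule, the divergence between the two histories is $O(T\Delta^2/m^2)$.

Take $\Delta=\min\{1/2,cm/\sqrt T\}$. Pinsker's inequality bounds the total variation distance by $1/2$. The two instances require opposite decisions in that nest. Their average probability of a mistake there is thus at least $1/4$ in every period. By (5), the regret is $\Omega(\min\{T,m\sqrt T\})$. This also holds under the constraint in part (b).

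For Constructions II and III, let $s_i(\mathbf S)$ be $u_i/Z$ computed with no special products in any nest. Then $\sum_is_i\le1$, and $s_i\asymp u_i/Z$ in every instance considered. Call period $t$ *early* for nest $i$ if
$$\sum_{t'\le t}s_i(\mathbf S^{(t')})\le8T/m.$$
At most $m/8$ hard nests have a period that is not early.

Fix nest $i$ and the special products of the other nests. Let $\mathbb E_k$ refer to $k_i=k$, and let $\mathbb E_0$ refer to nest $i$ having no special product. We may reveal the nest of each exit, since this only increases divergences.

Making $k$ special has no effect if $k\notin S_i$. Otherwise it changes the log-weight of outcome $k$ by $O(\Delta)$, and those of the nest's other outcomes by $O(\Delta/|S_i|)$. By (6), the one-period divergence is $O(s_i\Delta^2/|S_i|)$. Let $\mathrm{KL}_k$ be the divergence from the null instance to instance $k$ over the early periods. The chain rule gives $\sum_k\mathrm{KL}_k\lesssim\Delta^2T/m$.

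Let $T_{ik}$ count the early periods with $S_i=\{k\}$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1N\sum_k\mathbb E_kT_{ik}\le\frac1N\sum_k\Big(\mathbb E_0T_{ik}+T\sqrt{\mathrm{KL}_k/2}\Big)\le\frac TN+CT\Delta\sqrt{\frac T{mN}}.$$
For $\Delta=\min\{1/2,c\sqrt{mN/T}\}$, this is at most $3T/4$. The expected number of mistakes is then at least $mT(1-\frac34-\frac18)$. By (5), the regret is $\Omega(\min\{T,\sqrt{mNT}\})$.

Constructions I and II prove part (a). Constructions I and III prove part (b). ∎

## 5. Conclusions

The general nested logit model can be learned with regret $\tilde O(\sqrt{MNT}+M_0\sqrt T)$ over long horizons, and this rate is optimal up to logarithms. Constraints within nests and bounded dissimilarity parameters above one leave the CSWZ rate intact. Unobserved exits add the second term.

It remains open whether the rate can be attained in polynomial time, and how far the additive term can be reduced. Constraints that couple different nests would require a new argument, because pruning varies the nests independently.

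## References

- Abbasi-Yadkori, Y., D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi (2019). MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5).
- Chen, X., C. Shi, Y. Wang, Y. Zhou (2021). Dynamic assortment planning under nested logit models. *Production and Operations Management* 30(1). arXiv:1806.10410.
- Chen, X., Y. Wang (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* 46(5).
- Chen, X., Y. Wang, Y. Zhou (2021). Optimal policy for dynamic assortment planning under multinomial logit models. *Mathematics of Operations Research* 46(4). arXiv:1805.04785.
- Davis, J., G. Gallego, H. Topaloglu (2014). Assortment optimization under variants of the nested logit model. *Operations Research* 62(2).
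- Gallego, G., H. Topaloglu (2014). Constrained assortment optimization for the nested logit model. *Management Science* 60(10).
- Hendrickx, J., A. Olshevsky, V. Saligrama (2019). Graph resistance and learning from pairwise comparisons. *ICML*.
- Lattimore, T., C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Spall, J. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37(3).
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

# Proofs of Statements

## A. Two facts about polynomials

**Approximation** (Bernstein's theorem; Trefethen 2013, Theorem 8.2). Let $0<\theta\le1$. Suppose $f$ is analytic and bounded by $B$ within distance $\theta|J|$ of a real interval $J$. Then some polynomial of degree at most $p$ is within $2B\theta^{-1}(1+\theta)^{-p}$ of $f$ on $J$.

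**Interpolation** (Fekete nodes). Let $x(S)$ be known real coordinates on a finite family. Suppose $f(S)$ is within $e$ of a polynomial of degree at most $p$ in $x(S)$. Then there are at most $p+1$ members, chosen from the coordinates alone, such that knowing $f$ on them within $e$ determines $f$ everywhere within $(2p+3)e$.

To see this, choose $p+1$ distinct coordinates that maximize the absolute Vandermonde determinant. Each Lagrange basis polynomial then has absolute value at most $1$ at every coordinate. The interpolant is therefore within $2(p+1)e$ of the approximating polynomial. If there are fewer distinct coordinates, use one member for each.

## B. Proof of Lemma 1

We have $a'=X^{\gamma-2}(v_0+\gamma V)$ and $u'/a'=\gamma X/(v_0+\gamma V)\le\bar\gamma$. With $s=V/X$ and $t=b/(b+\sigma h)$,
$$\operatorname{el}a=1+(\gamma-1)s,\qquad \operatorname{el}o=1+(\gamma-1)st.$$
Since $s,t\in[0,1]$, part (a) follows.

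Let $V$ be complex with $|\arg V|\le1/\bar\gamma$. Then $\arg X$ lies between $0$ and $\arg V$, so $|\arg a|\le1$ and $|\arg u|\le1$. Also $|a|\le|u|$. Hence $a/(b+a)$, $a/(b+u)$ and $b/(b+u)$ are analytic with modulus at most $1$. This proves (b).

For solo queries, $q=a/(b+u)$. Part (c) follows from $|V\psi'|=\gamma ab/(b+u)^2$ and $\psi(0)-\psi(V)\le(u(V)-u(0))/(b+u(V))$. ∎

## C. Proof of Lemma 2

Put $\zeta=\eta/N^{\bar\gamma}$. To *probe* a set, query it $\lceil CL/\zeta\rceil$ times and record the answer frequencies $\hat w_j$. A candidate model, meaning a choice of weights, $\gamma\in(0,\bar\gamma]$ and $b>0$, *survives* if $w_j'+\zeta$ is within a factor $2$ of $\hat w_j+\zeta$ for every answer of every probe. In this proof, primes denote quantities in a candidate model. The true model survives w.h.p. by Chernoff's bound.

While two survivors disagree on some $w_j(S)+\eta$ by more than a large constant factor, probe such a set $S$. At termination, any survivor provides $\tilde w$. It remains to bound the number of probes. All models agree on the empty set.

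The *type* of a nonempty set $S$ consists of its heaviest product $k$, with ties broken by index, and the integer $\lfloor\log_2(V(S)/v_k)\rfloor$. Types refer to the true weights. Suppose that every $j\in S$ belongs to a probed set $S_j$ of the same type as $S$. We show that $S$ will not be probed. Note that $V(S_j)\asymp V(S)$. Fix a survivor and a large constant $C_1$.

**Case 1: $q(S)\ge C_1N\zeta$.** Since $w_k\ge q/N$, we have $w_k'(S_j)\asymp w_k(S_j)\asymp w_k(S)$ for each $j$. Put $\theta=\zeta/w_k(S)$. The probe constraints give
$$v_l'/v_k'+\theta\asymp v_l/v_k+\theta\qquad\text{for all }l\in\textstyle\bigcup_jS_j.$$
Moreover, $N\theta\le V(S)/(C_1v_k)$. Sum the display over $S$, and separately over $S_j$. For $C_1$ large the terms in $\theta$ are absorbed, and we obtain $V'(S)\asymp V'(S_j)$. By Lemma 1(a), for $l\in\{0,j\}$,
$$w_l'(S)+\zeta\asymp w_l'(S_j)+\zeta\asymp w_l(S_j)+\zeta\asymp w_l(S)+\zeta.$$
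The same then holds with $\eta\ge\zeta$ in place of $\zeta$.

**Case 2: $q(S)<C_1N\zeta$.** Now $q'(S_j)\lesssim N\zeta$ for every $j$. Let $l$ be the heaviest product of $S$ in the survivor, so that $V'(S)\le Nv_l'$. Every model has $\operatorname{el}(q/V)\le\bar\gamma-1$. Hence, for $j\in S$,
$$w_j'(S)\le w_l'(S)\le N^{\bar\gamma-1}q'(\{l\})\le N^{\bar\gamma-1}q'(S_l)\lesssim\eta.$$
Also $w_j(S)\lesssim\eta$. Since $N\eta\le c$, both $w_0(S)$ and $w_0'(S)$ are at least $1/2$.

In both cases all survivors agree on $S$ up to a constant factor. Each probe therefore covers a new pair of a type and a product. There are at most $N^2(1+\log_2N)$ such pairs. The total cost is $\tilde O(N^2/\zeta)=\tilde O(K/(N\eta))$. ∎

## D. Proof of Lemma 3

The claim is trivial if $K/n>c$. Otherwise, apply Lemma 2 with $\eta=K/(Nn)$, at a cost of $\tilde O(n)$ queries. Define
$$S^\circ=\{j\in S:\tilde w_j(S)\ge C\eta\},\qquad \tilde q(S)=\sum_{j\in S^\circ}\tilde w_j(S).$$
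On $S^\circ$ we have $w_j\asymp\tilde w_j$. The remaining products have total probability $O(K/n)$.

Call $S$ *faint* if $\tilde q(S)\le K/n$. A faint set has $q\lesssim K/n$, and we estimate $q$ and $q\phi$ by zero. Every other set has $q\asymp\tilde q$. The quantity
$$e=L\sqrt{N\bar q/n}+LK/n$$
is therefore known up to a constant factor. Steps 1–3 concern sets that are not faint.

**Step 1: linear observations.** Attach independent artificial $\mathrm{Exp}(1)$ durations to successive queries of $S$. The answers $j$ then form independent Poisson processes with rates $w_j(S)$. If $E_j$ and $E_k$ are interarrival times of two different products, then
$$\log E_k-\log E_j=\log v_j-\log v_k+\text{standard logistic noise}.$$
Using each interarrival time at most once makes these noises independent.

A *batch at $S$* takes $\lceil n\tilde w_j\tilde w_k/(N\tilde q)\rceil$ such observations for each ordered pair $j\ne k$ in $S^\circ$. It needs $O(n\tilde w_j/N+N)$ arrivals of product $j$. Thus w.h.p. it uses $\tilde O(n/N+N/\eta)=\tilde O(n/N)$ queries.

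**Step 2: choosing the batches.** We choose all batches before running any of them. First choose at most $N$ batches so that the graph of observed pairs has the same components as the union of the cliques on all the sets $S^\circ$.

Let $Q$ be the sum of $(\mathbf 1_j-\mathbf 1_k)(\mathbf 1_j-\mathbf 1_k)^\top$ over the planned observations, where $\mathbf 1_j$ is a unit vector. With $Q^+$ the pseudoinverse, put
$$\ell_{jk}=(\mathbf 1_j-\mathbf 1_k)^\top Q^+(\mathbf 1_j-\mathbf 1_k).$$
Keep adding a batch at any set $S$ that violates
$$\sum_{j,k\in S^\circ}\frac{\tilde w_j\tilde w_k}{\tilde q}\,\ell_{jk}\le\frac Nn. \tag{7}$$
The range of $Q$ no longer changes. On this range, $\det(Q+B)\ge\det Q\cdot(1+\operatorname{tr}Q^{-1}B)$ for $B\succeq0$, so each added batch at least doubles the determinant. The determinant is initially a positive integer. After $t$ batches it is at most $(Ctn)^N$. Hence (7) holds for all $S$ after $O(NL)$ batches.

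Run these batches and fit the log-weights by least squares. The error in $\log(v_j/v_k)$ is a linear combination of independent logistic variables whose squared coefficients sum to $\ell_{jk}$. By Bernstein's inequality, w.h.p. it is $O(L\sqrt{\ell_{jk}})$ for all connected pairs. This union bound is over at most $N^2$ pairs.

**Step 3: one coordinate per set.** Averaging (7) over $k$ gives an *anchor* $k\in S^\circ$ with $\sum_{j\in S^\circ}\tilde w_j\ell_{jk}\le N/n$. Let $t_j=v_j/v_k$ for $j\in S$.

For $j\in S^\circ$, let $\hat t_j$ be the fitted ratio, clipped to $[\tilde w_j/(C\tilde w_k),\,C\tilde w_j/\tilde w_k]$. This interval contains $t_j$. For the other $j\in S$, set $\hat t_j=0$. Then $\|\hat t\|_1\asymp\|t\|_1=q/w_k$. By Cauchy–Schwarz,
$$w_k\|\hat t-t\|_1\lesssim L\sum_{j\in S^\circ}w_j\sqrt{\ell_{jk}}+K/n\lesssim e.$$
Define $\hat\phi=\sum_jr_j\hat t_j/\|\hat t\|_1$ and $\hat x=\log\|\hat t\|_1$, and let $x=\log(V/v_k)$. We obtain
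$$q|\hat\phi-\phi|\lesssim e,\qquad |\hat x-x|\lesssim\min\{1,e/q\},\qquad |\hat x|=O(L). \tag{8}$$

**Step 4: interpolation.** Group the sets that are not faint by their anchors. By (8) and Lemma 1(a), $q(S)$ is within $O(e)$ of $q(v_k\exp\hat x(S))$. By Lemma 1(b) and Section A, the latter is within $1/n$ of a polynomial of degree $O(L^2)$ in $\hat x(S)$.

Query each of the $O(NL^2)$ interpolation nodes $\lceil n/N\rceil$ times. Bernstein's inequality gives $q$ at the nodes within $O(e)$. Interpolation then gives an estimate $\hat q$ with uniform error $\tilde O(e)$. By (8), $\hat q\hat\phi$ estimates $q\phi$ within $\tilde O(e)$.

For solo queries, $R=q\phi+\beta\psi(V)$ for a constant $\beta\in[0,1]$. The second term is the mean revenue from the other nests, which we measure at the same nodes within $\tilde O(\sqrt{N/n})$. Lemma 1(b) and (c) allow the same interpolation. On faint sets this term varies by $O(K/n)$, by Lemma 1(c), so one further node covers them all. ∎

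## E. Proof of Lemma 4

Write $h=F(a)$. By Lemma 1(a), $F$ is $\bar\gamma$-Lipschitz on $[0,\infty)$. Round the estimate of $a(S)$ to the nearest nonnegative multiple $x(S)$ of $e$. Let $E$ be the set of these coordinates, so that $|E|=O(1+1/e)$.

Subtracting $x(S)$ from an oracle answer gives $F(x(S))+c_*$ within $e'=(3+2\bar\gamma)e$. It suffices to estimate $F+c_*$ on $E$. We partition $E$ into $O(L)$ intervals, on each of which $F$ is within $O(e)$ of a polynomial of degree $O(L)$. Section A then completes the proof. If $v_0=0$, then $F=0$ and any partition works, so assume $v_0>0$.

**Approximation where $X$ varies little.** Let $J$ be an interval of values of $a$ on which $X$ varies by a factor of at most $9$. As functions of $X$,
$$\frac{da}{dX}=X^{\gamma-2}\big(\gamma X+(1-\gamma)v_0\big),\qquad F'(a)=\frac{(\gamma-1)v_0}{\gamma X+(1-\gamma)v_0}.$$
For real $X_0\ge v_0$, we have $\gamma X_0+(1-\gamma)v_0\ge\min\{1,\gamma\}X_0$. So on a complex disc $|X-X_0|\le cX_0$, the derivative $da/dX$ differs from its central value $a_0'$ by at most $a_0'/2$. The expression for $F'$ is bounded on this disc.

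It follows that $a$ has an analytic inverse on a disc of radius $cX_0a_0'/2$ around $a(X_0)$. Chaining the derivative estimate along the real axis shows that $|J|\lesssim X_0a_0'$ whenever $a(X_0)\in J$. Thus $F$ extends analytically, with bounded derivative, to distance $\Omega(|J|)$ from $J$. Apply Section A to $F$ minus its value at one point of $J$. This gives the required polynomial.

**Finding the partition.** Let $x_{\max}=\max E$. Let $y(x)$ be the measured value of $F(x)-F(x_{\max})$, which has error at most $2e'$. Measure each point at most once, so that $y(x_{\max})=0$.

Let $x_1$ be the leftmost uncovered point of $E$. If $y(x_1)\le16e'$, all remaining points form the last interval. Otherwise, use bisection to find adjacent points $x_2<x_3$ of $E$, with $x_2\ge x_1$, such that
$$y(x_2)\ge y(x_1)/2>y(x_3).$$
This does not require $y$ to be monotone. Take $[x_1,x_2]$ as an interval and continue from $x_3$. The value of $y$ halves each time. There are therefore $O(L)$ intervals, found with $O(L^2)$ calls. Finally, refine the partition by $\{0\}$ and the dyadic intervals $[2^se,2^{s+1}e)$.

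Suppose $\gamma>1/2$. Then $\operatorname{el}a\ge1/2$, so $V$ and $X$ vary by a factor of at most $4$ on each dyadic interval.

Suppose instead that $\gamma\le1/2$. Then $F$ is positive and decreasing. On the last interval it varies by at most $18e'$. On any other interval $[x_1,x_2]$,
$$F(x_1)-F(x_{\max})\le\tfrac98y(x_1),\qquad F(x_2)-F(x_{\max})\ge\tfrac38y(x_1).$$
Hence $F(x_1)\le3F(x_2)$. Since $h=v_0X^{\gamma-1}$, the value of $X$ varies there by a factor of at most $9$.

In every case, $F$ has the required approximation on each interval. ∎

## F. Proof of Lemma 5

Let $\eta=c_0\min\{\lambda/(MN),1/U\}$ for a small constant $c_0$. The constants in the comparisons below do not depend on $c_0$.

For each nest $i$ in turn, fix arbitrary sets from the box in the other nests. Apply Lemma 2 to $\mathcal A_i$ with solo queries. The total cost is $\tilde O(MK/(N\eta))=\tilde O(P/\lambda)$. Since $w_0\ge1/(1+U)$, the score
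$$s(S)=\frac{N\eta+\sum_{j\in S}\tilde w_j(S)}{\eta+\tilde w_0(S)}$$
satisfies $s(S)\asymp o(S)+N\eta$. Let $S_i^0$ maximize the score, and write $\bar o_i=o(\bar S_i)$.

If $\bar o_i\ge CN\eta$, then $o(S_i^0)\gtrsim\bar o_i$. Because $\operatorname{el}a\le\bar\gamma\operatorname{el}o$, this gives $a_i(S_i^0)\gtrsim a_i(\bar S_i)$. Every other nest has $a_i(\bar S_i)\le\bar o_i\bar Z\le Cc_0\lambda\bar Z/M$. By (3), these nests contribute at most $A/2$ when $c_0$ is small. Thus $\sum_ia_i(S_i^0)\gtrsim A$.

By (2) and (3), the purchase probability under $\mathbf S^0$ is $\asymp A/\bar Z\gtrsim\lambda$. Offer $\mathbf S^0$ for $\tilde O(M/\lambda)$ periods. W.h.p. this gives $\pi$, and it gives the share of sales of every group of nests within $1/8$.

If no nest has an empirical share above $1/2$, the nests can be split into two groups with empirical shares at least $1/4$. Their true shares are at least $1/8$. This is the balanced case.

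Otherwise, some nest $D$ has $a_D(\bar S_D)\gtrsim A$, and so $\bar o_D\gtrsim A/\bar Z\gtrsim\lambda$. Let $\mathcal B$ consist of the sets in $\mathcal A_D$ whose score is at least a fixed small fraction of the maximum. Choose the fraction so that $\mathcal B$ contains every set with $o\ge\bar o_D/2$. Since $N\eta\le c_0\lambda$ and $c_0$ is small, every member of $\mathcal B$ has $o\gtrsim\bar o_D$. Hence every member has $a_D\gtrsim A$.

Suppose that sets remain after $\mathcal B$ is deleted. Then the value of $o=a_D/(b+h_D)$ at the heaviest set has at least halved. One of two things has happened.

- $a_D(\bar S_D)$ has fallen by a factor of at least $\sqrt2$. Then $A$ has fallen by a constant factor.
- $b+h_D(\bar S_D)$ has grown by a factor of at least $\sqrt2$. This forces $\gamma_D<1$. Before the deletion, $b+h_D(\bar S_D)\ge H$, because $u_l(S)\ge h_l(\bar S_l)$ for $S\in\mathcal A_l$ and $\gamma_l\le1$. So $H$ has grown by a factor of at least $\sqrt2$.

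In either case $\Phi$ is multiplied by at most $1-c$. ∎

## G. Proof of Lemma 6

Let $n_0=L^C(d/\delta^2+MK/\delta)$ with $C$ large, and let $n=\lceil\pi n_0\rceil$. We use $\tilde O(n)$ epochs. The length of an epoch is geometric with mean $Z/\rho\lesssim1/\pi\lesssim1/\lambda$, by (3). Hence the number of periods is w.h.p. $\tilde O(n_0+1/\lambda)=\tilde O(n_0)$.

**Sales.** Each nest $i\in I$ runs Lemma 3 on $\mathcal A_i'$, making one clocked query per epoch. A nest that has finished offers any set in its family. Given the past, each nest's answer has the law stated in Section 2.2, so Lemma 3 applies to each nest separately. Independence between nests is not needed.

Since $a_i/\rho\lesssim1$, the probability $q_i$ is bounded away from $1$ by a known constant. We clip its estimate accordingly. The identities
$$a_i/\rho=\frac{q_i}{1-q_i},\qquad a_i\phi_i/\rho=\frac{q_i\phi_i}{1-q_i}$$
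then give estimates with known error bounds $e_i=\tilde O(\sqrt{N\bar q_i/n}+K/n)$. We may take $e_i\ge1/n$. As $\sum_i\bar q_i\le A/\rho\lesssim1$, Cauchy–Schwarz gives
$$\sum_{i\in I}e_i=\tilde O\big(\sqrt{MN/n}+MK/n\big).$$

**Exits.** For $i\notin\mathcal M_0$ we have $u_i=a_i$, so nothing more is needed. For each $i\in I\cap\mathcal M_0$, fix a reference set $S_i^{\mathrm{ref}}\in\mathcal A_i'$ and run Lemma 4 on $a_i/\rho$ and $u_i/\rho$. The lemma applies because dividing by $\rho$ amounts to rescaling the nest's weights by $\rho^{-1/\gamma_i}$.

We answer one oracle call $S_i$ from each of these nests at the same time, using $n$ epochs. In each epoch, draw independent uniform signs $\xi_i$. Offer $S_i$ if $\xi_i=1$ and $S_i^{\mathrm{ref}}$ otherwise. Nests without a call stay fixed. If $\tau$ is the length of the epoch, the additivity of $Z$ gives
$$\mathbb E[2\xi_i\tau]=\frac{u_i(S_i)-u_i(S_i^{\mathrm{ref}})}\rho.$$
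The variable $\xi_i\tau$ is subexponential with scale $O(1/\lambda)$. Its average over $n$ epochs therefore has error $O(L/(\lambda\sqrt n))$ w.h.p. After $\tilde O(1)$ rounds of calls, Lemma 4 gives $u_i/\rho$, up to an additive constant, within $\tilde O(e_i+1/(\lambda\sqrt n))$.

**Elimination.** In $g_i=a_i\phi_i-\lambda u_i$, the factor $\lambda$ cancels the $1/\lambda$ in this error. We thus have estimates $\hat g_i$ of $g_i/\rho$, up to additive constants, with known error bounds
$$e_i'=\tilde O\big(e_i+\mathbb 1\{i\in\mathcal M_0\}/\sqrt n\big),\qquad e_i'\ge e_i.$$
Since $\rho\lesssim\pi\bar Z$ and $\pi\lesssim1$,
$$\rho\sum_{i\in I}e_i'\le\rho\,\tilde O\big(\sqrt{d/n}+MK/n\big)\le\bar Z\,\tilde O\big(\sqrt{d/n_0}+MK/n_0\big)\le\delta\bar Z/4.$$
This proves (b). Keep the sets with $\hat g_i\ge\max\hat g_i-2e_i'$. All maximizers of $g_i$ survive, and every survivor is within $4\rho e_i'$ of the maximum. This proves (a). ∎

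## H. Proof of Lemma 7

We show by induction that, at the start of every survey,
$$\mathbf S^\lambda\in\mathcal A,\qquad G(\mathbf S)\ge-C\delta\bar Z\quad\text{for all }\mathbf S\in\mathcal A. \tag{9}$$
The inequality holds initially and after each reset, because $G\ge-\lambda Z$. Within an iteration, $A$ and $\bar Z$ refer to the box that was surveyed. Call $(\lambda-R(\mathbf S^{(t)}))^+$ the *shortfall* of period $t$.

**Balanced case.** Every assortment offered during pruning lies in the surveyed box and contains the clock. By (2) and (9), its shortfall is $O(\delta)$. By Lemma 6, the new box contains $\mathbf S^\lambda$, and $G\ge-2\delta\bar Z$ throughout it.

Both clock weights lie in $[cA,A]$. Since $\delta\le c_1\lambda$, Lemma 6(b) and (3) bound the total error of the estimates $\hat a_i$ by $1/8$ when $c_1$ is small.

If the maximum in Step 2 is at most $3/8$, the new value of $A$ is at most $A/2$. So this reset at least halves $\Phi$. Otherwise $\sum_ia_i(S_i^1)\gtrsim A$, and (2) gives $Z(\mathbf S^1)\gtrsim\bar Z$. The new box then satisfies (9) with $\delta/2$. The constant does not grow across iterations, since the bound $G\ge-2\delta\bar Z$ does not depend on the constant in (9). Also $R(\mathbf S^1)\ge\lambda-C'\delta$, with $C'$ independent of $c_1$. A returned assortment thus has revenue at least $\lambda-\epsilon$.

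**Dominant case.** By (2), every assortment in the surveyed box with $S_D\in\mathcal B$ has $Z\ge c\bar Z$. Pruning preserves $S_i^\lambda$ for $i\ne D$. If $S_D^\lambda\in\mathcal B$, then
$$G(S_D^\lambda,\mathbf S_{-D})\ge-c_1\delta'\bar Z.$$
For $c_1$ small, this gives $R(S_D^\lambda,\mathbf S_{-D})\ge\lambda-\delta'/4$. Hence $S_D^\lambda$ is never deleted.

Every surviving $S\in\mathcal B$ has $R(S,\mathbf S_{-D})\ge\lambda-3\delta'/4$, so any returned assortment is good enough. Replacing $\mathbf S_{-D}$ by other surviving sets lowers $G$ by at most $c_1\delta'\bar Z$. Thus $G\ge-\delta'\bar Z$ for all surviving assortments with $S_D\in\mathcal B$. Each period at the next value of $\delta'$ therefore has shortfall $O(\delta')$. The same bound is trivial at $\delta'=\lambda$.

If $\mathcal B$ becomes empty, $\mathcal A_D$ still contains $S_D^\lambda$. By Lemma 5, $\Phi$ has then fallen by a constant factor.

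**Total cost.** By (3), we always have $c\lambda/(1+MU)\le\Phi\le MU$. The value of $\Phi$ never increases, and it falls by a constant factor at every reset. So there are $O(L)$ resets. Between resets there are $O(L)$ surveys and accuracy levels, and every accuracy used is $\Omega(\epsilon)$.

A survey takes $\tilde O(P/\lambda)$ periods, each with shortfall at most $\lambda$. A level with accuracy $\delta$ takes $\tilde O(d/\delta^2+MK/\delta)$ periods, including any call to Lemma 3, each with shortfall $O(\delta)$. Summing gives $\tilde O(d/\epsilon^2+P/\epsilon)$ periods and total shortfall $\tilde O(d/\epsilon+P)$. ∎
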